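# Sharp limits on the coverage accuracy of monotone, order-preserving confidence intervals for ordered means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bootstrap percentile intervals for two ordered means can both under- and over-cover near the constraint boundary. We ask how much of this any other method can remove. We consider all non-randomised intervals for $k$ ordered means that share two properties of the percentile intervals: the endpoints respect the ordering, and they are nondecreasing in every sample mean. Suppose that the non-coverage probability never exceeds $\alpha$. For independent normal samples with known variances, we study how large its infimum can be. For one-sided limits the answer is exactly $\alpha/\{k-(k-1)\alpha\}$. Two-sided intervals can have constant coverage for two means, but not for three or more. Their optimal infimum is asymptotic to $2\alpha/k$ as $\alpha\to0$ with the design fixed. It is asymptotic to $-\log(1-\alpha)/\log_4k$ as $k\to\infty$ with $\alpha$ fixed and bounded variance ratios. For each fixed $k$, the normal problem also gives the optimal local asymptotic coverage in natural exponential families.

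*Keywords:* bootstrap percentile interval, local asymptotics, natural exponential family, ordering constraint, similar test.

## 1. Introduction

This paper concerns how closely confidence intervals for ordered means can keep to their nominal coverage. Wang, Marriott and Li (2017) derived the local asymptotic coverage of the parametric bootstrap percentile intervals for two means $\theta_1\le\theta_2$ in a natural exponential family. Near the boundary $\theta_1=\theta_2$, the coverage falls on both sides of the nominal level. One might hope to repair this by changing the percentiles, the resample size or the estimator.

The ordinary intervals that ignore the constraint have constant coverage in the normal model. However, they can report a larger lower limit for $\theta_1$ than for $\theta_2$. Percentile intervals never do this, and their endpoints never fall when a sample mean rises. We show that these two properties alone limit the attainable accuracy, and we find the limit.

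Earlier work has mainly constructed and assessed particular methods. Andrews (2000) showed that the bootstrap is inconsistent on a boundary. Hwang and Peddada (1994) proved that centring the usual intervals at order-restricted estimators can improve their coverage. Li, Taylor and Nan (2010) compared bootstrap intervals for two ordered proportions by simulation. The closest work is Park, Kalbfleisch and Taylor (2014). For two normal groups with known variance ratio, they constructed intervals whose coverage exceeds, but is close to, the nominal level. Ketz (2018) and Fry (2026) obtained asymptotically similar tests from a quasi-unconstrained estimator, without requiring the intervals for different means to be ordered.

Related negative results concern nondifferentiable functionals (Hirano and Porter, 2012) and similar tests of moment inequalities (Andrews, 2012). Our targets are linear, and each one separately has an exact interval. The obstruction comes from the ordering between the intervals. We know of no earlier quantitative bound of this kind.

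We answer three questions for intervals with the two properties above.

(i) Can each tail have its nominal error? No. The odds of a one-sided error must vary by a factor of at least $k$, and this factor is attained.

(ii) Can the two tails compensate to give constant coverage? They can for $k=2$, and cannot for $k\ge3$.

(iii) How much must the two-sided error vary? The optimal ratio of largest to smallest error tends to $k/2$ as $\alpha\to0$. For fixed $\alpha$ and bounded variance ratios, it grows logarithmically in $k$, with a constant that we determine.

Section 2 sets up the problem and treats one-sided limits. Section 3 treats two-sided intervals. The proofs are in Sections 4 and 5.

## 2. One-sided confidence limits

### 2.1. Problem setup

Consider $k\ge2$ independent samples of sizes $n_1,\dots,n_k$ from a one-parameter natural exponential family. The family is parametrised by its mean, which ranges over an open interval, and has variance function $\sigma^2(\cdot)>0$. The vector of means lies in
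$$\mathcal C=\{\theta:\theta_1\le\dots\le\theta_k\}.$$
Let $\bar X=(\bar X_1,\dots,\bar X_k)$ be the vector of sample means. The interval for $\theta_i$ is $[L_i,U_i]$, where $L_i\le U_i$ are Borel functions of $\bar X$, possibly infinite. We call the intervals *doubly monotone* if

- **(O)** $L_1\le\dots\le L_k$ and $U_1\le\dots\le U_k$;
- **(M)** every $L_i$ and $U_i$ is nondecreasing in every $\bar X_j$.

**Lemma 2.1.** *The parametric bootstrap percentile intervals based on the constrained maximum likelihood estimator are doubly monotone. This holds for any resample sizes and any fixed pair of percentiles common to all $i$. It remains true for any other estimator that takes values in $\mathcal C$ and is nondecreasing in $\bar X$.*

### 2.2. An asymptotic framework

In the *normal model*, $\bar X_j\sim N(\theta_j,\sigma_j^2)$ with known $\sigma_j$. The error of the $i$th interval is
$$e_i(\theta)=\mathrm{pr}_\theta(\theta_i\notin[L_i,U_i]).$$
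For $\alpha\in(0,1)$, define
$$\beta_k(\alpha)=\sup\Big\{\inf_{i,\ \theta\in\mathcal C}e_i(\theta):\ \text{the intervals are doubly monotone and }\sup_{i,\ \theta\in\mathcal C}e_i(\theta)\le\alpha\Big\}.$$
Define $\beta_k^L(\alpha)$ in the same way for lower limits, that is, with $U_i\equiv\infty$. Upper limits are symmetric. The dependence on the $\sigma_j$ is suppressed.

For a general family we use the local framework of Wang, Marriott and Li (2017). Let $n_j=\omega_jn$ with fixed $\omega_j>0$. Fix $\eta_0$ in the mean space, and let the true means be
$$\theta_{n,j}=\eta_0+n^{-1/2}\sigma(\eta_0)\delta_j,\qquad\delta\in\mathcal C.$$
Write $e_{n,i}(\delta)$ for the error. Let $g$ be the variance-stabilising transformation, with $g'=1/\sigma$.

**Lemma 2.2.** *Take $\sigma_j^2=1/\omega_j$ in the normal model.*

*(a) The supremum $\beta_k(\alpha)$ is attained by translation equivariant intervals.*

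*(b) If a sequence of doubly monotone intervals satisfies $\limsup_ne_{n,i}(\delta)\le\alpha$ for all $i$ and $\delta$, then*
$$\inf_{i,\delta}\ \liminf_n e_{n,i}(\delta)\le\beta_k(\alpha).$$

*(c) Apply translation equivariant, doubly monotone intervals for the normal model to $n^{1/2}g(\bar X_j)$, $j=1,\dots,k$, and transform back. The resulting intervals are doubly monotone, and $e_{n,i}(\delta)\to e_i(\delta)$ for all $i$ and $\delta$.*

*The same statements hold for lower limits and $\beta_k^L(\alpha)$.*

It therefore suffices to study the normal model.

### 2.3. General results

Write $z(\gamma)=\Phi^{-1}(1-\gamma)$ and $X_j^{\pm}(\gamma)=\bar X_j\pm\sigma_jz(\gamma)$.

**Theorem 2.1.** *In the normal model, for all $k\ge2$, $\alpha\in(0,1)$ and $\sigma_1,\dots,\sigma_k$,*
$$\beta_k^L(\alpha)=\frac{\alpha}{k-(k-1)\alpha}.$$
*Put $\tau_j=\alpha/\{j-(j-1)\alpha\}$ and, for $j\ge2$, $s_j=\tau_j/\tau_{j-1}$. The value is attained by*
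$$L_i=\max_{j\le i}\ \min\big\{X_j^-(\tau_j),\ X_{j+1}^-(s_{j+1}),\dots,X_k^-(s_k)\big\}.\tag{2.1}$$

Equivalently, if the errors of doubly monotone lower limits all lie in $[b,a]\subset(0,1)$, then
$$\frac a{1-a}\ge k\,\frac b{1-b}.$$
This applies to each tail of a two-sided interval. The factor $k$ is the one that a Bonferroni correction would introduce, although only the separate coverage of each mean is required here.

### 2.4. Illustrative examples

**Example 2.1** (Two samples). Doubly monotone lower limits with coverage at least $95\%$ everywhere must have coverage above $97.4\%$ somewhere. The optimal limits (2.1) are, to three decimals,
$$L_1=\min(\bar X_1-1.645\sigma_1,\ \bar X_2+0.032\sigma_2),\qquad L_2=\max(L_1,\ \bar X_2-1.949\sigma_2).$$
Allowing under-coverage does not remove the problem. By Theorem 2.1, errors within $\alpha\pm\varepsilon$ require $\varepsilon^2-3\varepsilon+\alpha(1-\alpha)\le0$. For $\alpha=0.05$ this means $\varepsilon>0.0159$. By Lemmas 2.1 and 2.2, these bounds apply asymptotically to percentile limits for ordered binomial or Poisson means, whichever percentile is used.

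**Example 2.2** (The role of the assumptions). Without (O), the usual limits $X_i^-(\alpha)$ are exact. Without (M), the problem has useless solutions. Report the whole line for every $i$, unless the fractional part of $M\bar X_1$ is below $\alpha$, in which case report the single point $\bar X_1$. These intervals satisfy (O), and their error tends to $\alpha$ uniformly as $M\to\infty$. Some restriction such as (M) is therefore needed. Our bounds do not apply to pre-test or data-calibrated bootstraps that violate it.

## 3. Two-sided confidence intervals

### 3.1. Problem setup

We remain in the normal model and now restrict only the total error. Raising a nuisance mean increases the error of $L_i$ and decreases that of $U_i$, so the two changes might cancel.

For two samples we arrange exact cancellation by letting the other sample decide how $\alpha$ is divided between the tails. Yu and Hoff (2018) used this device for groups with no order constraint. The additional requirement here is to preserve (O) and (M). For $\alpha=\alpha_1+\alpha_2<1$ with $\alpha_1,\alpha_2>0$, put
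$$\begin{aligned}
L_1&=\min\{X_1^-(\alpha_1),X_2^-(\alpha_1)\},&
U_1&=\min\big[X_1^+(\alpha_2),\ \max\{X_1^+(\alpha),X_2^-(\alpha_1)\}\big],\\
U_2&=\max\{X_1^+(\alpha_2),X_2^+(\alpha_2)\},&
L_2&=\max\big[X_2^-(\alpha_1),\ \min\{X_2^-(\alpha),X_1^+(\alpha_2)\}\big].
\end{aligned}\tag{3.1}$$
These are the usual intervals whenever the usual intervals are disjoint and in the correct order.

### 3.2. General results

**Theorem 3.1.** *In the normal model, let $\alpha\in(0,1)$ and $\sigma_1,\dots,\sigma_k$ be arbitrary.*

*(a) For $k=2$, the intervals (3.1) are doubly monotone and have $e_1(\theta)=e_2(\theta)=\alpha$ for all $\theta$. Hence $\beta_2(\alpha)=\alpha$.*

*(b) For $k\ge3$, $\beta_k(\alpha)<\alpha$.*

The next theorem measures the gap in part (b) in two regimes.

**Theorem 3.2.** *Consider the normal model.*

*(a) For all $k\ge2$ and $\alpha\in(0,1)$, $\beta_k(\alpha)\ge2\alpha/k$. For fixed $k$ and $\sigma_1,\dots,\sigma_k$,*
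$$\lim_{\alpha\to0}\beta_k(\alpha)/\alpha=2/k.$$

*(b) Fix $\alpha\in(0,1)$ and let $k\to\infty$. Uniformly over all $\sigma_1,\dots,\sigma_k$,*
$$\beta_k(\alpha)\le\frac{-\log(1-\alpha)}{\log_4k-O(\log\log k)}.$$
*If $\max_j\sigma_j/\min_j\sigma_j$ stays bounded, then*
$$\beta_k(\alpha)\sim\frac{-\log(1-\alpha)}{\log_4k}.$$

Thus the best smallest error for many means is, to first order, the level of one test in a Šidák correction for $\log_4k$ independent tests. The corresponding one-sided value is of order $1/k$.

The constructions in Theorem 3.2 are designed to prove sharpness, and we make no claim about their length. The exact value of $\beta_k(\alpha)$ for given $k\ge3$ and $\alpha$ remains open.

### 3.3. An illustrative example

**Example 3.1** (Ordered proportions). Example 3.1 of Wang, Marriott and Li (2017) has two Bernoulli samples with $p_1\le p_2$ and nominal level $90\%$. Apply (3.1) to $2\arcsin\bar X_j^{1/2}$, with $\sigma_j=n_j^{-1/2}$ and $\alpha_1=\alpha_2=0.05$, and transform back. Both intervals then have limiting coverage exactly $90\%$, for every allocation and every local distance from the boundary.

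Theorem 2.1 shows that doubly monotone intervals cannot achieve this with limiting error $5\%$ in each tail. Theorem 3.1(b) shows that, with a third ordered proportion, they cannot achieve it at all.

## 4. Proofs of the results in Section 2

A set $A\subset\mathbb R^k$ is *increasing* if $y\in A$ and $y'\ge y$ imply $y'\in A$. It is *decreasing* if its complement is increasing. Write $\mathbf 1=(1,\dots,1)$. The boundary of an increasing set meets each line parallel to $\mathbf 1$ at most once, so it is Lebesgue null. Let $P_\mu$ be the law of independent $N(\mu_j,\sigma_j^2)$ coordinates, and put $\mathcal C_i=\{\mu\in\mathcal C:\mu_i=0\}$.

### 4.1. Proof of Lemma 2.1

The estimator is the weighted isotonic regression (Robertson, Wright and Dykstra, 1988),
$$\hat\theta_i=\max_{p\le i}\min_{q\ge i}\frac{\sum_{j=p}^qn_j\bar X_j}{\sum_{j=p}^qn_j}.$$
It is ordered and nondecreasing in $\bar X$. The bootstrap replicates $\hat\theta_i^*$ are therefore ordered, and so are their quantiles. This gives (O).

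The family is stochastically increasing in its mean, with point masses at attainable endpoints. Hence each bootstrap sample mean is stochastically nondecreasing in $\bar X$. These means are conditionally independent, so $\hat\theta_i^*$ is also stochastically nondecreasing in $\bar X$. This gives (M). The argument used only that the estimator is ordered and nondecreasing. ∎

### 4.2. Proof of Lemma 2.2

A *system* consists of increasing sets $R_1\subset\dots\subset R_k$ and decreasing sets $S_1\supset\dots\supset S_k$. Its errors are $P_\mu(R_i\cup S_i)$ for $\mu\in\mathcal C_i$ and $1\le i\le k$.

Doubly monotone intervals give the system $R_i=\{L_i>0\}$, $S_i=\{U_i<0\}$, whose errors are among those of the intervals. Conversely, given a system, put
$$U_i(y)=\inf\{t:y-t\mathbf 1\in S_i\},\qquad L_i(y)=\min\big[U_i(y),\ \sup\{t:y-t\mathbf 1\in R_i\}\big].$$
These intervals are doubly monotone and translation equivariant. Unless $y-t\mathbf 1\in\partial R_i\cup\partial S_i$, they miss $t$ exactly when $y-t\mathbf 1\in R_i\cup S_i$. They therefore have the same errors as the system. So $\beta_k(\alpha)$ can be computed over systems, and $\beta_k^L(\alpha)$ over systems with all $S_i$ empty.

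**Lemma 4.1.** *Every sequence of systems $(R_{n,i},S_{n,i})$ has a subsequence and a limit system $(R_i,S_i)$ with the following property. If $Y_n\to P_\mu$ in distribution, then along the subsequence*
$$\mathrm{pr}(Y_n\in R_{n,i}\cup S_{n,i})\to P_\mu(R_i\cup S_i).$$

*Proof.* Let $A_n$ be increasing sets. Pass to a subsequence along which the indicator of $A_n$ converges at every rational point. Let $Q$ be the set of rational points where the limit is one. Put
$$A=\{y:y>v\text{ for some }v\in Q\},$$
with strict inequality in every coordinate.

Each $y\in A$ has a neighbourhood that is eventually inside $A_n$. If $y\notin\bar A$, choose a rational $v>y$ outside $\bar A$. Then $v\notin Q$, so the neighbourhood $\{y':y'<v\}$ of $y$ is eventually disjoint from $A_n$.

Apply this construction to each $R_{n,i}$ and each $S_{n,i}^c$. It preserves inclusions. Since the boundaries are null, the conclusion follows from the extended continuous mapping theorem (van der Vaart, 1998, Theorem 18.11). ∎

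For (a), apply Lemma 4.1 to a maximising sequence of systems, with $Y_n\sim P_\mu$.

For (b), let $Y_n=n^{1/2}(\bar X-\eta_0\mathbf 1)/\sigma(\eta_0)$. By the central limit theorem for triangular arrays, $Y_n\to P_\delta$ in distribution. Let $R_{n,i}$ be the smallest increasing set containing the values of $Y_n$ at which $L_i>\eta_0$. Let $S_{n,i}$ be the smallest decreasing set containing those at which $U_i<\eta_0$. By (O) these sets form a system. By (M), for $\delta\in\mathcal C_i$,
$$e_{n,i}(\delta)=\mathrm{pr}(Y_n\in R_{n,i}\cup S_{n,i}).$$
The errors of the limit system are subsequential limits of these numbers. They are all at most $\alpha$, so their infimum is at most $\beta_k(\alpha)$.

For (c), first truncate $\bar X_j$ to compact intervals that increase to the mean space, so that $g(\bar X_j)$ is defined. Extend $g^{-1}$ monotonically to the extended line. Properties (O) and (M) are preserved. By equivariance, the $i$th interval errs exactly when the vector with coordinates $n^{1/2}\{g(\bar X_j)-g(\theta_{n,i})\}$ lies in $\{L_i>0\}\cup\{U_i<0\}$. This set has null boundary, and by the delta method the vector converges in distribution to $P_{\delta-\delta_i\mathbf 1}$. ∎

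### 4.3. Proof of Theorem 2.1

Take a system with all errors at most $\alpha$. We send nuisance means to infinity, a standard technique for monotone tests (Lehmann, 1952; Lehmann, Romano and Shaffer, 2005). Define
$$F_r=\{y:(y_1,\dots,y_r,M,\dots,M)\in R_r\text{ for some }M\},$$
and put $F_r=\emptyset$ for $r\le0$. For $1\le p\le i\le q\le k$, define
$$A(p,i,q)=\{y:(-M,\dots,-M,y_p,\dots,y_k)\in F_i\cap\dots\cap F_q\text{ for all }M\}.$$
Let $\mu^M\in\mathcal C_i$ have coordinates $-M$ for $j<p$, zero for $p\le j\le q$, and $M$ for $j>q$.

**Lemma 4.2.** *(a) $F_r$ is increasing, depends only on $y_1,\dots,y_r$, contains $R_1,\dots,R_r$, and satisfies $P_0(F_r)\le\alpha$.*

*(b) $A(p,i,q)$ depends only on $y_p,\dots,y_q$, is contained in $F_i\cap\dots\cap F_q$, and satisfies*
$$\limsup_{M\to\infty}P_{\mu^M}(R_i)\le P_0\{A(p,i,q)\}.$$

*Proof.* Only the two probability bounds need an argument. If $y\in F_r$, then $y+(0,\dots,0,M,\dots,M)\in R_r$ for all large $M$, where there are $r$ zeros. This shift lies in $\mathcal C_r$, so Fatou's lemma gives $P_0(F_r)\le\alpha$.

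If $y\notin A(p,i,q)$, then $y+\mu^M\notin F_i\cap\dots\cap F_q$ for all large $M$, and hence $y+\mu^M\notin R_i$. Fatou's lemma applied to the complements gives (b). ∎

*Upper bound.* Let all $S_i$ be empty and all errors be at least $b$. Put $A_i=A(i,i,k)$. By Lemma 4.2, $P_0(A_i)\ge b$, and $A_i$ is independent of $F_{i-1}$. Moreover $A_j\subset F_{i-1}$ whenever $j<i$. The sets $A_i\setminus F_{i-1}$ are therefore disjoint subsets of $F_k$, and
$$\alpha\ge\sum_{i=1}^kP_0(A_i)\{1-P_0(F_{i-1})\}\ge b+(k-1)(1-\alpha)b.$$
This gives $b\le\tau_k$.

*Attainment.* The limits (2.1) are doubly monotone and equivariant. Write $u_j=1-\Phi(y_j/\sigma_j)$. Then $R_i=B_1\cup\dots\cup B_i$, where
$$B_j=\{u_j<\tau_j,\ \text{and }u_r<s_r\text{ for all }r>j\}.$$
For $\mu\in\mathcal C_i$ we have $\mu_r\ge0$ for $r>i$, so
$$P_\mu(R_i)\ge P_\mu(B_i)\ge\tau_is_{i+1}\cdots s_k=\tau_k.$$

Next put $E_1=\{u_1<\alpha\}$ and $E_r=\{u_r<\tau_r\}\cup(E_{r-1}\cap\{u_r<s_r\})$. Then $R_i\subset E_i$. The identity $1/\tau_r=1/\tau_{r-1}+(1-\alpha)/\alpha$ gives $\alpha s_r+(1-\alpha)\tau_r=\alpha$. Since $\tau_r\le s_r$, induction gives
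$$P_0(E_r)=\tau_r+(s_r-\tau_r)P_0(E_{r-1})=\alpha.$$
The set $E_i$ is increasing and depends only on $y_1,\dots,y_i$, whose means are nonpositive. Hence $P_\mu(R_i)\le\alpha$. ∎

## 5. Proofs of the results in Section 3

The reflection $y\mapsto(-y_k,\dots,-y_1)$ interchanges the roles of the $R_i$ and the $S_i$. Each statement about the former therefore has a mirror image for the latter.

### 5.1. Proof of Theorem 3.1

(a) Property (M) is clear. Property (O) holds because $L_1\le X_2^-(\alpha_1)\le L_2$ and $U_1\le X_1^+(\alpha_2)\le U_2$. The inequalities $L_i\le U_i$ follow from $X_j^-(\alpha_1)\le X_j^+(\alpha_2)$.

Condition on $\bar X_2$. If $X_2^-(\alpha_1)>\theta_1$, the first interval covers exactly when $X_1^-(\alpha_1)\le\theta_1\le X_1^+(\alpha_2)$. If $X_2^-(\alpha_1)<\theta_1$, it covers exactly when $\theta_1\le X_1^+(\alpha)$. Both events have probability $1-\alpha$. The second interval is the mirror image.

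(b) If $\beta_k(\alpha)=\alpha$, then by Lemma 2.2(a) some system has all errors equal to $\alpha$. Let $\phi_i(y_{-i})$ be the conditional probability of $R_i\cup S_i$ given the coordinates other than $y_i$, when $\mu_i=0$. Its expectation is $\alpha$ for all $\mu_{-i}$ in an open set. By completeness of the normal family, $\phi_i=\alpha$ almost everywhere.

Each section of $R_3$ in the coordinate $y_3$ is an upper half-line, and almost every one has probability at most $\alpha$. Hence, up to null sets,
$$R_2\subset R_3\subset\{y_3\ge\sigma_3z(\alpha)\}.$$
In the same way $S_2\subset S_1\subset\{y_1\le-\sigma_1z(\alpha)\}$. Thus $\phi_2=0$ almost everywhere on $\{y_1>-\sigma_1z(\alpha),\ y_3<\sigma_3z(\alpha)\}$, a contradiction. ∎

### 5.2. Proof of Theorem 3.2(a)

*Lower bound.* Put $b=2\alpha/k$. Let $c_j$ equal $0$, $b/2$ or $b$ according as $j$ is below, equal to or above $(k+1)/2$. Take
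$$R_i=\bigcup_{j\le i}\{u_j<c_j\},\qquad S_i=\bigcup_{j\ge i}\{1-u_j<b-c_j\}.$$
For $\mu\in\mathcal C_i$, the two events with $j=i$ are disjoint and have total probability $b$. The error is at most
$$\sum_{j\le i}c_j+\sum_{j\ge i}(b-c_j)\le kb/2=\alpha.$$

*Upper bound.* Rescale so that $\max_j\sigma_j=1$, and fix $\varepsilon>0$. The Gaussian isoperimetric inequality (Borell, 1975) states that enlarging a set by Euclidean distance $\varepsilon$ raises $\Phi^{-1}$ of its standard Gaussian measure by at least $\varepsilon$.

If $B$ is increasing, then $B-\varepsilon\mathbf 1$ contains this enlargement in standardised coordinates. Also, $\Phi(x+\varepsilon)/\Phi(x)$ is decreasing in $x$. Hence, in any dimension, an increasing set $B$ with $P_0(B)\le\alpha$ satisfies
$$P_0(B)\le\rho\,P_0(B-\varepsilon\mathbf 1),\qquad\rho=\frac{\alpha}{\Phi\{\Phi^{-1}(\alpha)+\varepsilon\}}.\tag{5.1}$$
Note that $\rho\to0$ as $\alpha\to0$.

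Take a system with errors in $[b,\alpha]$. Let $\mu^{(i)}=(-\varepsilon,\dots,-\varepsilon,0,\varepsilon,\dots,\varepsilon)\in\mathcal C_i$, and let $\nu$ be obtained by replacing its positive coordinates by zero. Let $d(\varepsilon)$ be the total variation distance between $P_0$ and $P_{\varepsilon\mathbf 1}$. We have $R_i\subset F_i$ and $P_\nu(F_i)\le\alpha$. Conditioning on $y_1,\dots,y_i$ therefore gives
$$P_{\mu^{(i)}}(R_i)\le P_\nu(R_i)+\alpha d(\varepsilon).$$

Since $R_i-\nu\subset R_i$,
$$P_\nu(R_i)=P_0(R_i-\nu)\le P_0(R_i\setminus F_{i-1})+P_0(B),\qquad B=(R_i-\nu)\cap F_{i-1}.$$
For $i=1$ the set $B$ is empty. Otherwise, each section of $B$ with $y_i,\dots,y_k$ fixed is increasing and has probability at most $\alpha$. Applying (5.1) to these sections gives
$$P_0(B)\le\rho P_0(B+\nu)\le\rho P_0(R_i)\le\rho\alpha.$$

The sets $R_i\setminus F_{i-1}$ are disjoint subsets of $R_k$, so
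$$\sum_iP_{\mu^{(i)}}(R_i)\le\alpha\{1+k\rho+kd(\varepsilon)\}.$$
Adding the mirror inequality gives $kb\le2\alpha\{1+k\rho+kd(\varepsilon)\}$. Let $\alpha\to0$ and then $\varepsilon\to0$. ∎

### 5.3. Proof of the upper bound in Theorem 3.2(b)

The idea is that errors in blocks of $2m+1$ tied means use up part of the probability of the sets $F_q$. Block lengths that differ by a factor of slightly more than two use up disjoint parts.

Take a system with errors in $[b,\alpha]$, and put $\Lambda=-\log(1-\alpha)$. For $m\ge0$ and $m<i\le k-m$, let
$$\lambda(i,m)=\min\big[b,\ P_0\{A(i-m,i,i+m)\}\big].$$
Let $\lambda'(i,m)$ be its mirror image for $S_i$. Lemma 4.2(b) and its mirror image use the same means $\mu^M$, so
$$\lambda(i,m)+\lambda'(i,m)\ge b.\tag{5.2}$$

Define
$$V(m,q)=P_0(F_{q-m}\cap\dots\cap F_q),\qquad W(m,q)=-\log\{1-V(m,q)\}.$$
Let $v(m)$ and $w(m)$ be their averages over $q=1,\dots,k$. All four are nonincreasing in $m$. Also $V\le\alpha$ and $W\le\Lambda$, and $V(m,q)=0$ for $q\le m$.

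**Lemma 5.1.** *For integers $m,d\ge0$ and $m'=2m+1+d$,*
$$\frac1k\sum_{i=m+1}^{k-m}\lambda(i,m)\le w(m)-w(m')+\frac b{1-\alpha}\{v(d)-v(m')\}.$$

*Proof.* Put $p=i-m$ and $q=i+m$, so that $q-m'=p-1-d$. The event $A=A(p,i,q)$ is independent of $B=F_{p-1-d}\cap\dots\cap F_{p-1}$. The set $A\setminus B$ is contained in $F_{q-m}\cap\dots\cap F_q$ and is disjoint from $F_{q-m'}\cap\dots\cap F_q$. Hence
$$V(m,q)-V(m',q)\ge\lambda(i,m)\{1-V(d,p-1)\}.$$
Also $V(m',q)\le V(d,p-1)$. Using $-\log(1-x)\ge x$ and $\lambda\le b$, we obtain
$$W(m,q)-W(m',q)\ge\frac{V(m,q)-V(m',q)}{1-V(m',q)}\ge\lambda(i,m)-\frac b{1-\alpha}\{V(d,p-1)-V(m',q)\}.$$

Now sum over $i$. The left sides total at most $k\{w(m)-w(m')\}$. The terms $V(d,p-1)$ total at most $kv(d)$. The terms $V(m',q)$ total exactly $kv(m')$, because the omitted ones have $q\le2m$ and vanish. ∎

Fix an integer $J\ge1$. Put $m_s=0$ for $s\le0$, and
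$$m_{s+1}=2m_s+1+m_{s-J},\qquad s\ge0.$$
Then $m_{s-J}\le2^{-J}m_s$, so $m_s+1\le(2+2^{-J})^s$ for $s\ge0$. With $N=\lfloor\log k/\log(2+2^{-J})\rfloor$, it follows that $\sum_{s<N}m_s\le m_N\le k$.

Apply Lemma 5.1 with $m=m_s$ and $d=m_{s-J}$, and sum over $0\le s<N$. The differences of $w$ telescope to at most $\Lambda$. The differences of $v$ telescope to at most $(J+1)\alpha$. Adding the mirror inequality and using (5.2),
$$b(N-2)\le b\sum_{s=0}^{N-1}\Big(1-\frac{2m_s}k\Big)\le2\Lambda+\frac{2b(J+1)\alpha}{1-\alpha}.$$
Choose $J=\lceil\log_2\log k\rceil$. Then $N=\log_2k-O(1)$, and so
$$b\le\frac{2\Lambda}{\log_2k-O(\log\log k)}.$$
The variances played no part in this bound. ∎

### 5.4. Proof of the lower bound in Theorem 3.2(b)

Rescale so that $1\le\sigma_j\le\kappa$, with $\kappa$ fixed. All limits below are as $k\to\infty$, uniformly in $i$ and $\mu\in\mathcal C_i$.

The odd coordinates will estimate the block of means close to zero. A search tree will then select a few coordinates to test. The tree has bounded numbers of left and right steps, as in binomial checkpointing (Griewank, 1992).

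*The tree.* Let $D$ be the least integer with $\binom{2D-2}{D-1}\ge k$, so that $D\sim\log_4k$. The words with at most $D-1$ letters "left" and at most $D-1$ letters "right" form a binary tree with at least $k$ nodes. Keep a subtree that contains the root and has $\lfloor k/2\rfloor$ nodes. Label its nodes $2,4,\dots$ from left to right, and insert the odd indices as leaves.

The result is a binary search tree on $\{1,\dots,k\}$ in which each path from the root has at most $D$ steps in each direction. The descendants of $j$, including $j$, form an interval $I_j=[l_j,r_j]$. We use three facts.

- **(T1)** For each $q$, at most $D$ indices satisfy $j<q\le r_j$, since these are the ancestors at which the path to $q$ steps right. Likewise, for each $p$, at most $D$ indices satisfy $l_j\le p<j$.
- **(T2)** If $p<q$, the lowest common ancestor $j$ of $p$ and $q$ is even, lies in $[p,q]$, and has $I_j\supset[p,q]$.
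- **(T3)** Distinct indices $j$ and $j'$ cannot satisfy both $j\in I_{j'}$ and $j'\in I_j$.

*The block.* Put $h=1/\log D$ and $K=\lceil D^{1/2}\rceil$. For $1\le a\le k$, define
$$H_a=\Big\{\sum_{a<j\le s,\ j\text{ odd}}(y_j-h)>-h^{-2}\ \text{ for all }s\in(a,k]\Big\},$$
$$H_a'=\Big\{\sum_{s\le j<a,\ j\text{ odd}}(y_j+h)<h^{-2}\ \text{ for all }s\in[1,a)\Big\}.$$
The events $H_k$ and $H_1'$ always hold. Let $\hat q$ be the least $a$ for which $H_a$ holds, and $\hat p$ the greatest $a$ for which $H_a'$ holds. Both are nonincreasing functions of $y$ that depend only on the odd coordinates.

**Lemma 5.2.** *For $\mu\in\mathcal C_i$, let $[p,q]=\{j:|\mu_j|\le2h\}$ and*
$$G=\{p\le\hat p\le i+K,\ \ i-K\le\hat q\le q\}.$$
*Then $P_\mu(G)\to1$.*

*Proof.* By symmetry it suffices to treat $\hat q$. The summands in $H_q$ have means at least $h$ and variances at most $\kappa^2$. If $T_s$ denotes their partial sums, then $\exp(-2hT_s/\kappa^2)$ is a supermartingale. The maximal inequality gives
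$$P_\mu(\hat q>q)\le P_\mu(H_q^c)\le\exp\{-2/(h\kappa^2)\}\to0.$$

For $a<i-K$, the number $t$ of odd indices in $(a,i]$ is at least $K/2$. Each value of $t$ arises from at most two values of $a$. The corresponding summands have means at most $-h$, and $h^{-2}\le th/2$ for large $k$. Taking $s=i$ in $H_a$, we get
$$P_\mu(\hat q<i-K)\le2\sum_{t\ge K/2}\exp\{-th^2/(8\kappa^2)\}\to0.\qquad∎$$

*The system.* Fix $\gamma\in(0,\Lambda)$, and put $c=\gamma/D$, $z=z(c)$ and $x_j=y_j/\sigma_j$. Call an index $j$

- *lower-active* if $j\ge\min(\hat p,\hat q)$ and $r_j\ge\hat q$;
- *upper-active* if $j\le\max(\hat p,\hat q)$ and $l_j\le\hat p$.

The first is an increasing event and the second is a decreasing event. Hence the following sets form a system:
$$R_i=\{x_j>z\text{ for some lower-active }j\le i\},$$
$$S_i=\{x_j<-z\text{ for some upper-active }j\ge i\}.$$

*The largest error.* The indices with $|j-i|\le K$ contribute at most $(2K+2)c=o(1)$. For the others, work on $G$. A lower-active $j<i-K$ satisfies $\hat p\le j<\hat q\le r_j$. An upper-active $j'>i+K$ satisfies $l_{j'}\le\hat p<j'\le\hat q$.

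Such indices are not leaves, so they are even. By (T1) there are at most $D$ of each kind. If both kinds occurred, then $j'\in I_j$ and $j\in I_{j'}$, contrary to (T3).

Given the odd coordinates, we are therefore left with at most $D$ independent events, each of probability at most $c$. Hence
$$P_\mu(R_i\cup S_i)\le1-(1-c)^D+o(1)\to1-e^{-\gamma}<\alpha.$$

*The smallest error.* If $\hat q\le i$, then $i$ is lower-active. If $\hat p\ge i$, then $i$ is upper-active. Under a product measure, two increasing events are nonnegatively correlated, and so are two decreasing events (Harris, 1960). Therefore
$$P_\mu(\hat q\le i,\ x_i>z)\ge cP_\mu(\hat q\le i),\qquad P_\mu(\hat p\ge i,\ x_i<-z)\ge cP_\mu(\hat p\ge i).$$
For large $k$ we have $z>0$. The two events on the left are then disjoint from each other, and both are disjoint from $E=\{\hat p<i<\hat q\}$.

On $E\cap G$, apply (T2) to $[\hat p,\hat q]$. It gives an even index $j$, determined by the odd coordinates, that is both lower-active and upper-active. Since $[\hat p,\hat q]\subset[p,q]$, we have $|\mu_j|\le2h$. An error occurs if $j\le i$ and $x_j>z$, or if $j>i$ and $x_j<-z$. In either case its conditional probability is at least $c'=1-\Phi(z+2h)$.

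As $z\sim(2\log D)^{1/2}$, we have $hz\to0$, and so $c'/c\to1$. Adding the three contributions,
$$P_\mu(R_i\cup S_i)\ge c'\{P_\mu(\hat q\le i)+P_\mu(\hat p\ge i)+P_\mu(E\cap G)\}\ge c'P_\mu(G)=\frac{\gamma+o(1)}D.$$
Thus $\liminf_k\beta_k(\alpha)\log_4k\ge\gamma$. Letting $\gamma\uparrow\Lambda$ completes the proof of Theorem 3.2. ∎
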